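# A tight lower bound on the number of cuts for approximate criticality of the difference of convex and weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many cuts (values and subgradients of $f_1$) are needed to find an approximately critical point of $f_1-f_2$ on a bounded polyhedron $X$, when $f_1$ is convex and $f_2$ is weakly convex with modulus $\mu$. A point is $\varepsilon$-critical if it solves, within $\varepsilon$, the convex problem obtained by linearizing $f_2$ there. Suppose that $X$ has diameter at most $D$, subgradients on $X$ have norm at most $L$, cuts are generated at points of $X$, and the dimension is unrestricted. If $\Lambda=LD/\varepsilon$ exceeds an absolute constant, the worst-case number of cuts is of order $\Lambda^3\min\{1+\mu D^2/\varepsilon,\Lambda^2\}$. The lower bound holds for randomized methods that know $f_2$ completely, in dimension polynomial in $\Lambda$. The exponent of $1/\varepsilon$ is thus three for DC programs, four for a fixed positive modulus, and five when the modulus is not bounded. In particular, for fixed $L,D,\mu>0$, the bundle method of Syrtseva, de Oliveira, Demassey and van Ackooij has the optimal dependence on the accuracy.

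**Keywords:** Nonsmooth optimization, DC programming, bundle methods, weak convexity, oracle complexity

**Mathematics Subject Classification:** 90C26, 90C60, 65K05, 49J52

# 1 Introduction

This work establishes a lower complexity bound for problems of the form

$$\min_{x\in X}\ f(x):=f_1(x)-f_2(x)\quad\text{s.t.}\quad c(x):=c_1(x)-c_2(x)\le 0, \tag{1.1}$$

with $X\subset\mathbb R^n$ a nonempty bounded polyhedron, $f_1,c_1$ convex, and $f_2,c_2$ weakly convex. Syrtseva, de Oliveira, Demassey and van Ackooij [17] call this the convex-weakly convex (CwC) setting. They extend to it a bundle method for difference-of-convex (DC) programs, without requiring the moduli of weak convexity. With a positive tolerance, their method stops after finitely many iterations at an approximately critical point [17, Thm. 5.8]. No iteration count is given.

We ask whether the passage from DC to CwC has a price that every method must pay. It does, already for the problem without the nonlinear constraint,

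$$\min_{x\in X}\ f_1(x)-f_2(x). \tag{1.2}$$

The analysis in [17] proves criticality of $x$ by showing that $x$ minimizes the convex model in which the subtracted components are linearized at $x$. For (1.2), the error in this property is

$$\operatorname{gap}(x;s):=\max_{x'\in X}\ \{f_1(x)-f_1(x')+\langle s,x'-x\rangle\},\qquad s\in\partial^{\mathsf C}f_2(x). \tag{1.3}$$

The stopping test of [17] bounds this quantity by a multiple of the tolerance (Theorem 5.5 below).

Let $D$ bound the diameter of $X$, let $L$ bound the subgradients of both components on $X$, and let $\mu$ be the modulus of $f_2$. We count the calls to the oracle of $f_1$, made at points of $X$. When the dimension is unrestricted and $LD/\varepsilon\ge2^{19}$, Theorem 5.4 shows that the worst-case number of calls needed to bring (1.3) down to $\varepsilon$ is, up to absolute constants,

$$\Big(\frac{LD}{\varepsilon}\Big)^{3}\min\Big\{1+\frac{\mu D^2}{\varepsilon},\ \Big(\frac{LD}{\varepsilon}\Big)^{2}\Big\}. \tag{1.4}$$

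For fixed $L$ and $D$, convex minimization has complexity of order $\varepsilon^{-2}$ [14]. Formula (1.4) continues this scale:

i) if $f_2$ is convex, the order is $\varepsilon^{-3}$;

ii) if $f_2$ has a fixed modulus $\mu>0$, the order is $\varepsilon^{-4}$, which the method of [17] attains without modification;

iii) if the modulus is not bounded, the order is $\varepsilon^{-5}$, and the modulus $\mu=L^2/\varepsilon$ is already the worst case.

The lower bound holds even if the method is handed the whole function $f_2$ and has unlimited computing power. Knowing the modulus, storing linearizations of $f_2$, or solving nonconvex master programs globally therefore cannot overcome it.

The closest lower bounds are those of Li and Pan [10] and Kornowski [9]. The former prove that order $\varepsilon^{-4}$ exact oracle calls are needed to make the gradient of the Moreau envelope of a weakly convex function smaller than $\varepsilon$. The latter proves a tight bound for Goldstein stationarity, for zero-respecting methods. These results concern other stationarity measures and do not give ii) or iii). For instance, a weakly convex objective is a convex function minus a *convex* quadratic, so for the measure (1.3) it falls under i). Buzaglo and Kornowski [3] give lower bounds for Frank–Wolfe gaps with stochastic oracles, whereas ours are exact.

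Regarding upper bounds, the measure (1.3) is studied for DC programs by Maskan, Hou, Sra and Yurtsever [13], who show that $O(1/\varepsilon)$ inexact convex subproblems suffice. Together with the classical convex bound, this gives the upper bound in i). Complexity estimates for other stationarity measures appear in [11] for weakly convex bundle methods and in [12] for constrained DC programs. Our upper bounds use standard tools, namely the null-step analysis of [8, 7] and Moreau smoothing as in [2]. They are included to show that the lower bound, which is the main contribution, is sharp.

The construction also borrows several ideas. A maximum of slightly shifted affine functions that reveals one piece per query goes back to Nemirovski and Yudin [14]. Long nonconvex chains come from Carmon et al. [4], and making every link of a chain expensive is the strategy of Arjevani et al. [1]. Those chains are hidden by a random rotation, which is of no use for a function that the method knows. We instead let $f_2$ contain a whole tree of chains and let $f_1$ select one branch, in the spirit of pointer chasing [15]. The branches are labelled by Reed–Solomon codewords [16].

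Section 2 fixes the problem class and the oracle model. Section 3 builds the hard problems, and Section 4 analyzes them. Section 5 gives the matching upper bounds and returns to the method of [17].

**Notation.** We write $[a]_+=\max\{a,0\}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $N_X$ is the normal cone to $X$. Inequalities involving vectors are componentwise.

# 2 Definitions and prerequisites

**Subdifferentials.** All component functions are defined on an open convex set containing $X$. The convex and Clarke subdifferentials are denoted by $\partial$ and $\partial^{\mathsf C}$. We use three inclusions for locally Lipschitz functions [5, §2.3]:

- the subdifferential of a sum lies in the sum of the subdifferentials;
- the subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the active pieces;
- $\partial^{\mathsf C}(g\circ R)(x)\subset R_0^\top\partial^{\mathsf C}g(R(x))$ for an affine map $R$ with linear part $R_0$.

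**Weakly convex functions.** A function is weakly convex if, near each point, it becomes convex after adding a multiple of $\|\cdot\|^2$. We say that such a function $f_2$ has *modulus $\mu$ on $X$* if

$$f_2(x')\ge f_2(x)+\langle s,x'-x\rangle-\tfrac\mu2\|x'-x\|^2\qquad\forall\,x,x'\in X,\ s\in\partial^{\mathsf C}f_2(x). \tag{2.1}$$

This holds whenever $f_2+\frac\mu2\|\cdot\|^2$ is convex on an open convex set containing $X$.

**Definition 2.1.** For $L,D>0$ and $\mu\in[0,\infty]$, the class $\mathcal F(L,D,\mu)$ consists of all problems (1.2), in any dimension, such that:

- $X$ is a nonempty polyhedron of diameter at most $D$;
- $f_1$ is convex, and $f_2$ is weakly convex with modulus $\mu$ on $X$ (no bound is imposed if $\mu=\infty$);
- all elements of $\partial f_1(x)$ and $\partial^{\mathsf C}f_2(x)$, for $x\in X$, have norm at most $L$. □

On this class, both components are $L$-Lipschitz on $X$, so $f$ varies by at most $2LD$ on $X$.

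**Definition 2.2.** A point $x\in X$ is *$\varepsilon$-critical* for (1.2) if $\operatorname{gap}(x;s)\le\varepsilon$ for some $s\in\partial^{\mathsf C}f_2(x)$. □

For $\varepsilon=0$ this is the criticality condition $0\in\partial f_1(x)-\partial^{\mathsf C}f_2(x)+N_X(x)$ of [17, Eq. (3.3)]. If that inclusion holds up to a residual of norm $\eta$, even with $e$-subgradients of $f_1$, then $x$ is $(e+\eta D)$-critical. Our lower bound therefore also applies to such residual conditions.

**Definition 2.3.** A *method* receives $X$, the entire function $f_2$, and $L,D,\mu,\varepsilon$. It adaptively chooses points $x\in X$, possibly at random, and obtains for each a *cut*: the value $f_1(x)$ and a subgradient chosen by the oracle. It then returns a point of $X$.

We denote by $\mathcal N(L,D,\mu,\varepsilon)$ the least $k$ for which some method uses at most $k$ cuts and returns an $\varepsilon$-critical point with probability at least $1/2$, for every problem in $\mathcal F(L,D,\mu)$ and every oracle. □

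# 3 A family of hard problems

Fix integers $M\ge4$ and $1\le m\le M^2$. Later, $M$ will be proportional to $LD/\varepsilon$, and $m$ will reflect the modulus. Set

$$T=Mm,\qquad d=M^2,\qquad N=32d,\qquad S=Td=M^3m,$$

$$r=\frac1{128m},\qquad \gamma=\frac1{32TN},\qquad \delta=\frac{\gamma}{4m}=\frac1{4096M^3m^2}.$$

These choices give

$$\delta<\frac r8,\qquad 1025\,m\,\delta\le\frac1{200},\qquad \big(16(M+1)+48\big)\delta\le32M\delta\le\frac1{200}. \tag{3.1}$$

By Bertrand's postulate there is a prime $P$ with $200NS/\delta\le P\le400NS/\delta$. Let $\mathbb F$ be the field with $P$ elements, and let $\mathcal C$ be the set of polynomials over $\mathbb F$ of degree less than $d$. Two distinct elements of $\mathcal C$ agree at fewer than $d=N/32$ of the points $1,\dots,N$. Moreover, $v\mapsto(v(1),\dots,v(d))$ is a bijection from $\mathcal C$ onto $\mathbb F^d$.

## 3.1 The main ingredients: tree, polytope, and components

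**The tree.** A *node* is a word $a=(a_1,\dots,a_j)\in\mathcal C^j$ of length $|a|=j\in\{0,\dots,T\}$. The empty word is the root, and words of length $T$ are leaves. We write $a\preceq a'$ if $a$ is a prefix of $a'$, and $av$ for the word $a$ followed by $v\in\mathcal C$.

A *checkpoint* is a node whose length is a multiple of $m$. The letters $p,q$ always denote checkpoints. We call $q$ a *successor* of $p$ if $p\preceq q$ and $|q|=|p|+m$.

**The polytope.** A vector $w=(y,u,t,z)$ has coordinates $y_a,u_a$ for every node, $t_p$ for every checkpoint, and $z_{a,i,\zeta}$ for $|a|<T$, $1\le i\le N$ and $\zeta\in\mathbb F$. Let $W$ be the polytope of all $w\ge0$ satisfying

$$\sum_a y_a\le1,\qquad \sum_a u_a\le1,\qquad z_{a,i,\zeta}=\sum_{v\in\mathcal C:\ v(i)=\zeta}u_{av},$$

$$u_p\le t_p,\qquad t_q\le t_p\ \text{ if }p\preceq q,\qquad \sum_{|p|=km}t_p\le1\quad(k=0,\dots,M).$$

Every $w\in W$ has $\|w\|_1\le M+3+N\le2N$. To reduce the dimension later, we work on the thickened set

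$$W_\delta:=\{w^0+e:\ w^0\in W,\ 0\le e\le\delta\}.$$

Call a node *loaded* at $w\in W_\delta$ if $y_a+u_a\ge r/2$. A loaded node has $y^0_a+u^0_a\ge r/4$. Similarly, $t_p\ge1/8$ implies $t_p^0>1/9$. Hence, at each $w\in W_\delta$,

$$\#\{\text{loaded nodes}\}\le\frac8r=1024m,\qquad \#\{p:\ t_p\ge\tfrac18\}\le8(M+1)\le10M. \tag{3.2}$$

By (3.1), we also have for $w\in W_\delta$ that

$$\text{any $1025m$ or fewer coordinates of $y$, or of $u$, sum to at most } 1+\tfrac1{200}. \tag{3.3}$$

**The weakly convex component.** For real $y,u$ define

$$\psi(u):=\int_0^u\min\Big\{1,\Big[2-\frac{\theta}{2r}\Big]_+\Big\}\,d\theta,\qquad \varphi(y,u):=[y+\psi(u)-r]_++\psi(u)-u.$$

**Lemma 3.1.** *The function $\varphi(y,u)+u^2/(2r)$ is convex. For $y,u\ge0$ and $(s_y,s_u)\in\partial^{\mathsf C}\varphi(y,u)$, the following hold:*

*i) $-u\le\varphi(y,u)\le y+u$, $\ 0\le s_y\le1$, and $|s_u|\le1$;*

*ii) if $y+u<r$, then $\varphi$ vanishes near $(y,u)$;*

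*iii) if $u\le2r$ then $s_u\ge0$, and if $u>2r$ then $s_y=1$;*

*iv) $s_yy+s_uu\le y-u+4r$ and $s_yy+s_uu\le10\,[y+u-r/2]_+$.*

*Proof.* The function $\varphi$ is the maximum of $\lambda(y-r)+(1+\lambda)\psi(u)-u$ over $\lambda\in\{0,1\}$, and $\psi'$ is $1/(2r)$-Lipschitz. This proves the convexity claim. It also gives

$$(s_y,s_u)=\big(\lambda,\ (1+\lambda)\psi'(u)-1\big)\quad\text{for some }\lambda\in[0,1],$$

with $\lambda=1$ if $y+\psi(u)>r$. Items i)–iii) follow because $0\le\psi'\le1$ and $\psi(u)=u$ for $u\le2r$.

The first inequality in iv) follows from $u\psi'(u)\le2r$. The second follows from ii) if $y+u<r$. Otherwise it follows from the first, since $y+u+4r\le10(y+u-r/2)$ when $y+u\ge r$. □

For a checkpoint $p$, let $\mathcal A_p:=\{a:\ p\preceq a,\ |p|<|a|<|p|+m\}$ and define

$$F_p(w):=y_p+\sum_{a\in\mathcal A_p}\varphi(y_a,u_a),\qquad h_p(w):=F_p(w)+16\sum_{q\preceq p}\Big(t_q-\frac12\Big),\qquad g_2:=\max_p h_p. \tag{3.4}$$

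If $m=1$, all the sets $\mathcal A_p$ are empty and $g_2$ is convex.

**The convex component.** This component depends on a secret leaf $\pi=(\pi_1,\dots,\pi_T)$. Its prefixes $\pi^j:=(\pi_1,\dots,\pi_j)$, $0\le j\le T$, are *on the path*, and all other nodes are *off the path*. We abbreviate

$$y^j:=y_{\pi^j},\qquad u^j:=u_{\pi^j},\qquad z^{j,i}:=z_{\pi^{j-1},\,i,\,\pi_j(i)},\qquad \bar z^{\,j}:=\frac1N\sum_{i=1}^Nz^{j,i}.$$

For $1\le j\le T$, let $\underline j$ be the largest multiple of $m$ strictly smaller than $j$. For $1\le i\le N$, define the affine function

$$A_{j,i}(w):=\sum_{\underline j<l<j}\big(y^{l-1}-\bar z^{\,l}\big)+y^{j-1}-z^{j,i}-\gamma\big((j-1)N+i\big).$$

With the two sums below running over nodes and checkpoints off the path, set

$$g_1(w):=\Big[\max_{j,i}A_{j,i}(w)\Big]_++10\sum_{a\text{ off}}\Big[y_a+u_a-\frac r2\Big]_++64\sum_{q\text{ off}}\Big[t_q-\frac18\Big]_+. \tag{3.5}$$

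This function is convex and polyhedral.

The following informal picture may help. The function $g_2$ rewards mass on $y^{j-1}$, and $g_1$ takes the reward back unless that mass is matched on $u^j$. Matching it requires the polynomial $\pi_j$, of which a cut reveals one value at a time. Once $u^j$ exceeds a few multiples of $r$, the net reward passes to the next level. Each level thus lowers the objective by only $O(1/m)$, although the linearized problem promises a decrease of order one. Every $m$ levels, the variables $t$ record the progress and switch off the earlier rewards, which keeps the subgradients small.

## 3.2 Embedding in polynomial dimension

Let $\mathcal I$ index the coordinates of $w$, and put $\alpha:=\delta/(4MN)$ and $n:=\lceil4\alpha^{-2}\ln|\mathcal I|\rceil$. Since $\ln|\mathcal I|=O(S\ln P)$, the dimension $n$ is bounded by a polynomial in $M$.

There are unit vectors $b_\iota\in\mathbb R^n$, $\iota\in\mathcal I$, with $|\langle b_\iota,b_{\iota'}\rangle|\le\alpha$ for $\iota\ne\iota'$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the probability that a given pair fails by $2e^{-n\alpha^2/2}\le2|\mathcal I|^{-2}$, and there are fewer than $|\mathcal I|^2/2$ pairs. For any coefficient vector $\theta$,

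$$\Big\|\sum_\iota\theta_\iota b_\iota\Big\|^2\le\|\theta\|^2+\alpha\|\theta\|_1^2. \tag{3.6}$$

The right-hand side is at most $2\|\theta\|^2$ if $\theta$ has at most $1/\alpha$ nonzero entries.

Assign the weight $\omega_\iota=1$ to the coordinates of $y$ and $u$, the weight $M^{-1/2}$ to those of $t$, and the weight $M^{-1}$ to those of $z$. Define

$$\Phi(w):=\sum_\iota\omega_\iota w_\iota b_\iota,\qquad R(x)_\iota:=\frac{\langle b_\iota,x\rangle}{\omega_\iota}+\frac\delta2.$$

Our problems are

$$X:=\Phi(W),\qquad f_1:=g_1\circ R,\qquad f_2:=g_2\circ R. \tag{3.7}$$

Only $f_1$ depends on $\pi$. For $w\in W$, the cross terms in $R(\Phi(w))_\iota$ have absolute sum at most $M\alpha\|w\|_1\le\delta/2$. Therefore

$$0\le R(\Phi(w))-w\le\delta\quad\forall\,w\in W,\qquad\text{and so}\qquad R(X)\subset W_\delta. \tag{3.8}$$

**Proposition 3.2.** *Every problem (3.7) belongs to $\mathcal F(1000M,14,256m)$. If $m=1$, it belongs to $\mathcal F(1000M,14,0)$.*

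*Proof.* *Diameter.* For $w\in W$ we have $\|y\|,\|u\|\le1$, $\|t\|^2\le M+1$ and $\|z\|^2\le N$. By (3.6),

$$\|\Phi(w)\|^2\le2+\frac{M+1}M+\frac N{M^2}+4\alpha N^2\le37.$$

Hence the polytope $X$ has diameter at most $14$.

*Subgradients.* Let $x\in X$ and $w=R(x)$. Every subgradient of $f_1$ or $f_2$ at $x$ is a convex combination of vectors $\sum_\iota(s_\iota/\omega_\iota)b_\iota$, with $s$ of one of the following two types.

For $f_2$, we have $s\in\partial^{\mathsf C}h_p(w)$ for some $p$. Lemma 3.1 and (3.2) give

$$\sum_\iota(s_\iota/\omega_\iota)^2\le1+2048m+256(M+1)M\le(500M)^2.$$

For $f_1$, the vector $s$ is $0$ or some $\nabla A_{j,i}$, plus a subgradient of the last two terms of (3.5). These parts have disjoint supports, so

$$\sum_\iota(s_\iota/\omega_\iota)^2\le m+M^2\Big(1+\frac mN\Big)+200\cdot1024m+64^2\cdot10M^2\le(500M)^2.$$

In both cases $s$ has at most $m(N+2049)+10M\le1/\alpha$ nonzero entries. By (3.6), all subgradients have norm at most $500\sqrt2\,M\le1000M$.

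*Modulus.* By Lemma 3.1, $f_2$ is weakly convex on $\mathbb R^n$. Fix $x\in X$, and let $\mathcal L\subset\mathcal I$ index the coordinates $u_a$ of the nodes loaded at $R(x)$. Near $x$, only these nodes contribute terms $\varphi$ to (3.4). Thus $f_2+\frac1{2r}\sum_{\iota\in\mathcal L}\langle b_\iota,\cdot\rangle^2$ is convex near $x$.

Since $|\mathcal L|\le1/\alpha$, inequality (3.6) yields $\sum_{\iota\in\mathcal L}\langle b_\iota,\cdot\rangle^2\le2\|\cdot\|^2$. Hence $f_2+\frac1r\|\cdot\|^2$ is convex near every point of $X$. By compactness it is locally convex, and therefore convex, on the sum of $X$ and a small open ball. This gives the modulus $2/r=256m$. If $m=1$, then $f_2$ is convex. □

# 4 Analysis of the lower bound

We first show that an approximately critical point must put mass on the secret leaf. We then show that finding this leaf takes $S$ cuts.

**Proposition 4.1** (Location of approximately critical points). *If $x\in X$ and $w=R(x)$ has $t_\pi<1/4$, then $x$ is not $\frac18$-critical for (3.7).*

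*Proof.* Call a checkpoint $p$ *active* if $h_p(w)=g_2(w)$. By Lemma 3.1 i)–ii), (3.2) and (3.3), any two of the values $F_p(w)$ differ by at most $3+\frac3{200}<4$. If $q$ is a successor of $p$, then $h_q-h_p=F_q-F_p+16(t_q-\frac12)$. Consequently, every active $p$ satisfies

$$t_p\ge\tfrac14\ \text{ unless $p$ is the root},\qquad t_q\le\tfrac34\ \text{ for all successors $q$ of $p$}. \tag{4.1}$$

In particular, $\pi$ is not active.

*A comparison point.* If some checkpoint on the path is active, let $p_0=\pi^{j_0}$ be the shortest one. Then $j_0<T$, and we put $q_0:=\pi^{j_0+m}$. Let $j$ be the smallest index with $j_0<j<j_0+m$ and $u^j\le2r$, or $j:=j_0+m$ if there is none. If no checkpoint on the path is active, let $j:=1$.

Define $w^*\in W$ by setting to one the coordinates $y_{\pi^{j-1}}$ and $u_{\pi^j}$, and all $t_q$ with $q$ on the path. The other coordinates of $y,u,t$ are zero, and $z$ is determined by $u$. Put $x':=\Phi(w^*)\in X$ and $w':=R(x')$, so that $0\le w'-w^*\le\delta$.

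At $w^*$ we have $y^{l-1}=z^{l,i}$ for all $l,i$. Hence every $A_{l,i}(w')\le m\delta-\gamma<0$. The last two terms of (3.5) also vanish at $w'$, so $g_1(w')=0$.

The point $x'$ does not depend on any choice of subgradient. By the calculus rules of Section 2, it therefore suffices to prove

$$E:=g_1(w)+\langle s,w'-w\rangle>\tfrac18\qquad\text{for every active $p$ and every }s\in\partial^{\mathsf C}h_p(w).$$

Let $\tilde s$ be the $(y,u)$-part of $s$, and write $E=E_1+E_2$ with

$$E_1:=64\sum_{q\text{ off}}\Big[t_q-\frac18\Big]_++16\sum_{q\preceq p}(t'_q-t_q),$$

$$E_2:=\Big[\max_{l,i}A_{l,i}(w)\Big]_++10\sum_{a\text{ off}}\Big[y_a+u_a-\frac r2\Big]_++\langle\tilde s,w'-w\rangle.$$

A checkpoint $q\preceq p$ on the path contributes at least $-16\delta$ to $E_1$. If $q\preceq p$ is off the path, then $p$ is not the root and $t_q\ge t_p-\delta\ge\frac14-\delta$. Such a $q$ contributes at least $48t_q-8\ge4-48\delta$. The remaining terms are nonnegative, so $E_1\ge-\frac1{200}$ by (3.1). There are now two cases.

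a) *The checkpoint $p$ is off the path, or is on the path and longer than $p_0$.* In the first situation, $p$ itself contributes at least $4-48\delta$ to $E_1$. In the second, $q_0\preceq p$, and $q_0$ contributes at least $16(1-\frac34)=4$ by (4.1). Either way, $E_1\ge4-\frac1{200}$.

By Lemma 3.1 i)–ii) and (3.3), applied at $w$ and at $w'$, we have $\langle\tilde s,w\rangle\le2+\frac2{200}$ and $\langle\tilde s,w'\rangle\ge-1-\frac1{200}$. Thus $E\ge1-\frac4{200}>\frac18$.

b) *The checkpoint is $p=p_0$.* The entry of $\tilde s$ at $y^{j-1}$ equals $1$, because either $j-1=j_0$ or $u^{j-1}>2r$. Its entry at $u^j$ is nonnegative, because either $u^j\le2r$, or $j=j_0+m$ and $h_p$ does not involve $u^j$. Hence $\langle\tilde s,w^*\rangle\ge1$. The vector $\tilde s$ has at most $1024m$ negative entries, each at least $-1$, so

$$\langle\tilde s,w'\rangle\ge1-\tfrac1{200}. \tag{4.2}$$

Next, apply the first inequality of Lemma 3.1 iv) on the path and the second off the path. As $4rm=\frac1{32}$,

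$$\langle\tilde s,w\rangle\le y^{j_0}+\sum_{j_0<l<j_0+m}(y^l-u^l)+\frac1{32}+10\sum_{a\text{ off}}\Big[y_a+u_a-\frac r2\Big]_+. \tag{4.3}$$

Distinct polynomials agree at fewer than $N/32$ points. Every vector of $W$ therefore satisfies $\bar z^{\,l}\le u^l+\frac1{32}\sum_{v}u_{\pi^{l-1}v}$. For $w\in W_\delta$ this gives

$$\sum_{j_0<l\le j_0+m}\bar z^{\,l}\le\sum_{j_0<l\le j_0+m}u^l+\frac1{32}+m\delta.$$

Averaging $A_{j_0+m,\,i}(w)$ over $i$ and using $\gamma TN=\frac1{32}$, we obtain

$$\max_{l,i}A_{l,i}(w)\ge\sum_{j_0<l\le j_0+m}(y^{l-1}-u^l)-\frac2{32}-m\delta. \tag{4.4}$$

When (4.2)–(4.4) are combined, all coordinates cancel except $u^{j_0+m}=u_{q_0}$. By the definition of $W$ and (4.1), $u_{q_0}\le t_{q_0}+\delta\le\frac34+\delta$. Hence

$$E\ge-\frac1{200}+\Big(1-\frac1{200}\Big)-\frac34-\frac3{32}-(m+1)\delta\ \ge\ \frac5{32}-\frac3{200}>\frac18.\qquad\square$$

List the values $\pi_j(i)$, for $1\le j\le T$ and $1\le i\le d$, in lexicographic order as $\xi_1,\dots,\xi_S$. If $k=(j-1)d+i$ with $1\le i\le d$, then $\xi_1,\dots,\xi_k$ determine the polynomials $\pi_1,\dots,\pi_{j-1}$ and the values $\pi_j(1),\dots,\pi_j(i)$.

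For such a $k$, define $g_1^{k}$ by making two changes in (3.5). The maximum is restricted to pairs that are lexicographically at most $(j,i)$, and all nodes other than $\pi^0,\dots,\pi^{j-1}$ are treated as off the path. The function $g_1^k$ depends on $\pi$ only through $\xi_1,\dots,\xi_k$.

**Lemma 4.2.** *For each $w\in W_\delta$ and $1\le k\le S$, there is a set $B(w,k)\subset\mathbb F$, independent of $\pi$ and of size at most $2N/\delta$, with the following property. If $\xi_k\notin B(w,k)$, then $t_\pi\le2\delta$ and $g_1=g_1^k$ near $w$.*

*Proof.* Write $k=(j-1)d+i$ as above. Since vectors of $W$ have $\ell_1$ norm at most $2N$, at most $2N/\delta$ coordinates of $w$ exceed $2\delta$. For each such coordinate of the form $z_{a,i,\zeta}$, put $\zeta$ in $B(w,k)$. For each of the form $y_a$, $u_a$ or $t_a$ with $|a|\ge j$, put $a_j(i)$ in $B(w,k)$.

Suppose that $\xi_k=\pi_j(i)\notin B(w,k)$. Then $z^{j,i}\le2\delta$, and all coordinates of $y,u,t$ at the nodes $\pi^j,\dots,\pi^T$ are at most $2\delta$. In particular, $t_\pi\le2\delta$. Since $4\delta<r/2$ and $2\delta<1/8$, the additional off-path terms of $g_1^k$ vanish near $w$.

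Now let $(j',i')$ come after $(j,i)$, and recall that $z\ge0$. If $\underline{j'}=\underline j$, then

$$A_{j',i'}(w)-A_{j,i}(w)\le z^{j,i}+\sum_{j\le l<j'}y^l-\gamma\le2m\delta-\gamma<0.$$

Otherwise $\underline{j'}\ge j$, and

$$A_{j',i'}(w)\le\sum_{\underline{j'}\le l<j'}y^l-\gamma\le2m\delta-\gamma<0.$$

These strict inequalities persist near $w$. The omitted affine functions therefore do not affect the first term of (3.5) there. □

**Proposition 4.3** (Lower bound). *Let $\pi$ be a uniformly random leaf. A method that makes fewer than $S=M^3m$ oracle calls on (3.7) returns a $\frac18$-critical point with probability at most $1/100$. This holds even if each call returns $f_1(x)$ and the whole set $\partial f_1(x)$.*

*Proof.* By conditioning on its random seed, we may assume that the method is deterministic. We treat its output as one more query and pad the run to $S$ queries. If the answers it receives fit no leaf, we let it query a fixed point of $X$. The symbols $\xi_1,\dots,\xi_S$ are independent and uniform on $\mathbb F$.

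Consider a simulated run in which the $k$-th query $\tilde x_k$ is answered with the value and subdifferential of $g_1^k\circ R$. As $X$ and $f_2$ do not depend on $\pi$, the point $\tilde x_k$ is a function of $\xi_1,\dots,\xi_{k-1}$. Hence

$$\mathbb P\big[\xi_k\in B(R(\tilde x_k),k)\text{ for some }k\le S\big]\le\frac{2NS}{\delta P}\le\frac1{100}.$$

Outside this event, Lemma 4.2 and induction on $k$ show that the simulated and true runs coincide, and that every query has $t_\pi\le2\delta<\frac14$. By Proposition 4.1, none of these points is $\frac18$-critical. □

# 5 Matching upper bounds

All upper bounds rest on the following null-step estimate. It is a variant of results in [8, 7] on the cutting-plane procedure of [6], and is proved in Appendix A for completeness.

**Lemma 5.1.** *Let $\phi$ be convex on a neighbourhood of $X$, let $\hat x\in X$, and let $\beta,G>0$. For $l=1,\dots,2k+1$, let $\phi_l$ be a maximum of finitely many affine functions with slopes of norm at most $G$, such that $\phi_l\le\phi$ on $X$ and $\phi_l(\hat x)=\phi(\hat x)$. Let $x_l$ minimize $\phi_l+\frac\beta2\|\cdot-\hat x\|^2$ on $X$.*

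*Suppose that, for $l\le2k$, the model $\phi_{l+1}$ satisfies $\phi_{l+1}(x_l)=\phi(x_l)$ and keeps the pieces of $\phi_l$ that have positive multipliers in this subproblem. Then*

$$\min_{l\le2k}\ \big[\phi(x_l)-\phi_l(x_l)\big]\le\frac{32G^2}{\beta k}.$$

If $\phi(x_l)-\phi_l(x_l)\le\eta$, then $x_l$ minimizes $\phi+\frac\beta2\|\cdot-\hat x\|^2$ on $X$ within $\eta$. When the subgradients of $\phi$ on $X$ are bounded by $G$, such a point can thus be found with at most

$$3+\frac{64G^2}{\beta\eta}\quad\text{cuts}. \tag{5.1}$$

In the next two propositions, $\Lambda:=LD/\varepsilon\ge1$ and the implied constants are absolute.

**Proposition 5.2** (Bounded modulus). *For $\mu<\infty$, we have $\mathcal N(L,D,\mu,\varepsilon)=O\big(\Lambda^3(1+\mu D^2/\varepsilon)\big)$.*

*Proof.* Let $\beta:=\mu+\varepsilon/D^2$ and $\eta:=\varepsilon^2/(4\beta D^2)$. Given $x\in X$, choose $s\in\partial^{\mathsf C}f_2(x)$ and set $\phi:=f_1-\langle s,\cdot\rangle$. Compute an $\eta$-minimizer $x^+$ of $\phi+\frac\beta2\|\cdot-x\|^2$ on $X$. By (5.1) with $G=2L$, this takes $O(\Lambda^2)$ cuts.

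If $\phi(x^+)+\frac\beta2\|x^+-x\|^2\le\phi(x)-\eta$, move to $x^+$ and repeat. By (2.1), each move lowers $f$ by at least $\eta$. There are thus at most $2LD/\eta=8\Lambda(1+\mu D^2/\varepsilon)$ moves.

Otherwise, stop. The optimal value of the subproblem then exceeds $\phi(x)-2\eta$. Take any $x'\in X$ and put $\theta:=\varepsilon/(\beta D^2)\le1$. Evaluating the subproblem at $x+\theta(x'-x)$ and using convexity gives

$$\phi(x)-\phi(x')\le\frac{2\eta}\theta+\frac{\beta\theta D^2}2=\varepsilon.$$

Hence $\operatorname{gap}(x;s)\le\varepsilon$. □

The next method solves nonconvex subproblems globally. Definition 2.3 allows this, and the method serves only to show that the lower bound cannot be raised.

**Proposition 5.3** (Arbitrary modulus). *We have $\mathcal N(L,D,\infty,\varepsilon)=O(\Lambda^5)$.*

*Proof.* Let $\beta:=L^2/\varepsilon$ and $\eta:=\varepsilon/(16\Lambda^2)$. On $X\times X$ define

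$$\Psi(x,v):=f_1(v)+\tfrac\beta2\|x-v\|^2-f_2(x).$$

As $f_1$ is $L$-Lipschitz on $X$, we have $\Psi(x,v)\ge f(x)-\varepsilon/2$.

Given $v\in X$, let $x$ minimize $\Psi(\cdot,v)$ on $X$, which requires no cut. Then compute an $\eta$-minimizer $v^+$ of $\Psi(x,\cdot)$ on $X$, using $O(\Lambda^2)$ cuts by (5.1). If $\Psi(x,v^+)\le\Psi(x,v)-\eta$, replace $v$ by $v^+$ and repeat. Otherwise, return $x$. The first value $\Psi(x,v)$ is at most $f(v)$, so there are at most $1+(2LD+\varepsilon/2)/\eta=O(\Lambda^3)$ rounds.

At termination, $v$ is a $2\eta$-minimizer of $\Psi(x,\cdot)$. If $\bar v$ is the exact minimizer, strong convexity gives $\beta\|v-\bar v\|\le2\sqrt{\beta\eta}=\varepsilon/(2D)$. Optimality of $x$ provides $s\in\partial^{\mathsf C}f_2(x)$ with $\langle\beta(x-v)-s,x'-x\rangle\ge0$ for all $x'\in X$. Optimality of $\bar v$ now yields, for all $x'\in X$,

$$\begin{aligned}
f_1(x')&\ge f_1(\bar v)+\beta\langle x-\bar v,x'-\bar v\rangle\\
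&=f_1(\bar v)+\beta\|x-\bar v\|^2+\beta\langle x-v,x'-x\rangle+\beta\langle v-\bar v,x'-x\rangle\\
&\ge f_1(x)-\frac{L^2}{4\beta}+\langle s,x'-x\rangle-\frac\varepsilon2.
\end{aligned}$$

Therefore $\operatorname{gap}(x;s)\le3\varepsilon/4$. □

We can now assemble the main result.

**Theorem 5.4** (Number of cuts). *There are absolute constants $C_1,C_2>0$ such that, for all $L,D,\varepsilon>0$ with $\Lambda:=LD/\varepsilon\ge2^{19}$ and all $\mu\in[0,\infty]$,*

$$C_1\,\Lambda^3\min\Big\{1+\frac{\mu D^2}\varepsilon,\Lambda^2\Big\}\le\mathcal N(L,D,\mu,\varepsilon)\le C_2\,\Lambda^3\min\Big\{1+\frac{\mu D^2}\varepsilon,\Lambda^2\Big\}.$$

*The lower bound already holds on a family of problems that share the same $X$ and $f_2$, have polyhedral $f_1$, and have dimension bounded by a polynomial in $\Lambda$.*

*Proof.* The upper bound follows from Propositions 5.2 and 5.3. For the lower bound, take

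$$M:=\lfloor2^{-17}\Lambda\rfloor\ge4,\qquad m:=\max\Big\{1,\ \Big\lfloor\min\Big\{M^2,\ 2^{-19}\frac{\mu D^2}\varepsilon\Big\}\Big\rfloor\Big\}.$$

In (3.7), replace $X$ by $\frac D{14}X$ and $f_i$ by $x\mapsto8\varepsilon f_i(14x/D)$. By Proposition 3.2, the new subgradients have norm at most $112000\,M\varepsilon/D\le L$. The new modulus is $0$ if $m=1$, and is $401408\,m\varepsilon/D^2\le\mu$ otherwise. The rescaled problems therefore belong to $\mathcal F(L,D,\mu)$.

The rescaling multiplies gaps by $8\varepsilon$, so $\varepsilon$-critical points correspond to $\frac18$-critical points of (3.7). Let the oracle return the subgradient of least norm. Proposition 4.3 then gives $\mathcal N(L,D,\mu,\varepsilon)\ge M^3m$, which has the stated order. □

## 5.1 The proximal bundle method with improvement function

We return to (1.1) and recall Algorithm 1 of [17]. Given $\rho\ge0$ and $\sigma\in[0,1)$, its improvement function at a center $\hat x\in X$ is

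$$H(x;\hat x):=\max\big\{f(x)-f(\hat x)-\rho[c(\hat x)]_+,\ c(x)-\sigma[c(\hat x)]_+\big\}.$$

Linearizing $f_2$ and $c_2$ at $\hat x$ gives a convex function $\bar{\mathsf H}(\cdot;\hat x)$. Replacing also $f_1$ and $c_1$ by cutting-plane models, which contain the cuts at $\hat x$, gives $\check{\mathsf H}^k$. The three functions agree at $\hat x$. The counterpart of Definition 2.2 is

$$\bar{\mathsf H}(\hat x;\hat x)-\min_{x\in X}\bar{\mathsf H}(x;\hat x)\le\varepsilon \tag{5.2}$$

for some choice of the two linearizations.

Fix $\kappa\in(0,\frac12)$ and $\mu^0\ge\kappa$. Iteration $k$ computes the minimizer $x^{k+1}$ of $\check{\mathsf H}^k+\frac{\mu^k}2\|\cdot-\hat x\|^2$ on $X$. Write $d^k:=x^{k+1}-\hat x$. If $\|d^k\|\le\mathtt{Tol}$, the algorithm returns $\hat x$. Otherwise it adds the cuts at $x^{k+1}$ and takes one of two steps.

- *Serious step.* If $H(x^{k+1};\hat x)\le H(\hat x;\hat x)-\frac\kappa2\|d^k\|^2$, the center moves to $x^{k+1}$ and $\mu^{k+1}\in(0,\mu^k]$.
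- *Null step.* Otherwise, the center and the cuts with positive multipliers are kept. Let $\nu^k\ge0$ be the least number such that the two linearizations exceed $f_2$ and $c_2$ at $x^{k+1}$ by at most $\frac{\nu^k}2\|d^k\|^2$. If $\nu^k\ge\mu^k-2\kappa$, then $\mu^{k+1}=\nu^k+1$. If not, $\mu^{k+1}=\mu^k$.

**Theorem 5.5** (Optimal dependence on the tolerance). *Fix $L,D,\mu\in(0,\infty)$. Consider all problems (1.1), in any dimension, in which $X$ has diameter at most $D$, the subgradients of the four components on $X$ have norm at most $L$, and $f_2,c_2$ have modulus $\mu$ on $X$. Put*

$$\mu_{\max}:=\max\{\mu^0,\mu+1\},\qquad \varepsilon:=(2L+\mu_{\max}D)\,\mathtt{Tol}.$$

*As $\mathtt{Tol}\downarrow0$, the following hold with constants depending only on $L,D,\mu,\kappa,\mu^0$:*

*i) Algorithm 1 of [17] stops after $O(\mathtt{Tol}^{-4})$ iterations at a point satisfying (5.2).*

*ii) Every randomized method that queries points of $X$ and achieves (5.2) with probability at least $1/2$, for all these problems and all oracles, makes $\Omega(\mathtt{Tol}^{-4})$ calls to the oracle of $f_1$ in the worst case.*

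*Proof.* i) By (2.1), $\nu^k\le\mu$, so $\mu^k\le\mu_{\max}$ throughout. The model $\check{\mathsf H}^k$ is $2L$-Lipschitz. At termination, optimality of $x^{k+1}$ gives, for all $x\in X$,

$$\bar{\mathsf H}(x;\hat x)\ge\check{\mathsf H}^k(x)\ge\check{\mathsf H}^k(x^{k+1})-\mu^k\langle d^k,x-x^{k+1}\rangle\ge\bar{\mathsf H}(\hat x;\hat x)-\varepsilon.$$

A serious step from an infeasible center lowers $c$ by at least $\frac\kappa2\mathtt{Tol}^2$. One from a feasible center preserves feasibility and lowers $f$ by at least that amount [17, Lemma 4.1]. Both functions vary by at most $2LD$ on $X$, so there are at most $8LD/(\kappa\,\mathtt{Tol}^2)$ serious steps.

Now fix a center. Each null step with $\nu^k\ge\mu^k-2\kappa$ raises the proximal parameter by at least $1-2\kappa$. There are thus at most $\mu_{\max}/(1-2\kappa)$ of them. At any other null step, $\mu^{k+1}=\mu^k>\nu^k+2\kappa$. With $e_k:=\bar{\mathsf H}(x^{k+1};\hat x)-\check{\mathsf H}^k(x^{k+1})$, we then have

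$$H(x^{k+1};\hat x)\le\check{\mathsf H}^k(x^{k+1})+e_k+\frac{\nu^k}2\|d^k\|^2\le H(\hat x;\hat x)+e_k-\kappa\|d^k\|^2.$$

Since the descent test fails, $e_k>\frac\kappa2\mathtt{Tol}^2$.

Apply Lemma 5.1 with $\phi=\bar{\mathsf H}(\cdot;\hat x)$, $G=2L$ and $\beta=\mu^k>2\kappa$. It shows that at most $1+256L^2/(\kappa^2\mathtt{Tol}^2)$ such steps can occur consecutively. Each center therefore accounts for $O(\mathtt{Tol}^{-2})$ iterations, which proves i).

ii) Add to a problem of $\mathcal F(L,D,\mu)$ the constraint given by $c_1\equiv-3LD$ and $c_2\equiv0$. The second term in $\bar{\mathsf H}$ is then never active on $X$, so (5.2) is exactly $\varepsilon$-criticality. For $\varepsilon\le\min\{2^{-19}LD,\ L^2/\mu\}$, Theorem 5.4 requires at least $C_1\mu L^3D^5\varepsilon^{-4}$ calls. □

# 6 Conclusion

We have determined the dimension-free number of cuts needed for approximate criticality in problem (1.2), for every modulus of weak convexity. For the linearization gap, CwC problems are strictly harder than DC programs, even when the subtracted component is fully known. The cost grows linearly with the modulus between $\mu=\varepsilon/D^2$ and $\mu=L^2/\varepsilon$, and then stops growing. For fixed $L,D,\mu>0$, no method improves on the exponent attained by the bundle method of [17]. We do not claim that its dependence on $L$, $D$ and $\mu$ is optimal.

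The lower bound concerns oracles queried in $X$, as in [17]. The hard problems have polynomial dimension, but their descriptions are exponentially long. The result therefore leaves room for faster methods in fixed dimension or on classes with more structure.

# Appendix

## A Proof of Lemma 5.1

Let $e_l:=\phi(x_l)-\phi_l(x_l)$. Denote by $V_l$ the optimal value of the $l$-th subproblem, and by $V$ the optimal value with $\phi$ in place of $\phi_l$. Then $\Gamma_l:=V-V_l$ satisfies $0\le\Gamma_l\le e_l$.

Fix $l\le2k$. Comparing $x_l$ with $\hat x$ in the subproblem gives $\|x_l-\hat x\|\le2G/\beta$. The function $\phi_{l+1}-\phi_l$ is $2G$-Lipschitz, vanishes at $\hat x$, and equals $e_l$ at $x_l$. Hence $e_l\le4G^2/\beta$.

Let $\bar\phi_l$ be the average of the pieces of $\phi_l$, weighted by their multipliers. The point $x_l$ minimizes $\bar\phi_l+\frac\beta2\|\cdot-\hat x\|^2$ on $X$, with value $V_l$. The function $\phi_{l+1}-\bar\phi_l$ is nonnegative, $2G$-Lipschitz, and equal to $e_l$ at $x_l$. With $\Delta:=\|x_{l+1}-x_l\|$, strong convexity gives

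$$V_{l+1}-V_l\ge\frac\beta2\Delta^2+[e_l-2G\Delta]_+\ge\min\Big\{\frac{\beta e_l^2}{32G^2},\frac{e_l}2\Big\}=\theta e_l^2,\qquad\theta:=\frac\beta{32G^2}.$$

The second inequality follows by distinguishing whether $\Delta\ge e_l/(4G)$, and the equality uses $e_l\le4G^2/\beta$.

Thus $\Gamma_{l+1}\le\Gamma_l-\theta\Gamma_l^2$. As long as $\Gamma_{l+1}>0$, this implies $1/\Gamma_{l+1}\ge1/\Gamma_l+\theta$. Hence $\Gamma_{k+1}\le1/(\theta k)$, and

$$\theta\sum_{l=k+1}^{2k}e_l^2\le\Gamma_{k+1}\le\frac1{\theta k}.$$

Some $l\le2k$ therefore has $e_l\le1/(\theta k)$. □
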